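# Data Scaling Learns Manifold Distributions in Polynomial Time, and Noise Injection Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments by Koike et al. (2024) indicate that Diffusion-GAN owes its stability to rescaling the data rather than to adding noise. We prove such a separation for particle generators and Gaussian-kernel discriminators. The data may have any Lipschitz density on an unknown, possibly disconnected, low-dimensional manifold in $\mathbb R^d$. For an explicit distribution of scales and large $d$, every approximately stable generator is close to the data distribution, with constants independent of $d$. Hence stochastic gradient training of Scale-GAN reaches Wasserstein error $\varepsilon$ in time polynomial in $d$ and $1/\varepsilon$, even from a fully collapsed start. Without scaling, a gradient-based learner needs exponentially many steps or particles, or exponentially accurate gradients. This holds for every discriminator bandwidth and every adaptive choice of injected noise.

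## 1 Introduction

Generative adversarial networks (GANs; Goodfellow et al., 2014) are usually applied to data that lie near a low-dimensional manifold of a high-dimensional space. Training then faces two obstacles. Generated samples far from the manifold receive almost no gradient (Arjovsky and Bottou, 2017). Samples on the manifold can be trapped in over-represented modes.

The classical remedy adds noise to the discriminator's input (Roth et al., 2017). Diffusion-GAN (Wang et al., 2022) combines noise with a random rescaling of the data. Koike et al. (2024) tested the two ingredients separately, found that scaling is the effective one, and proposed the noiseless Scale-GAN. Their theory concerns exact solutions of the min-max problem. It leaves open whether scaling makes training converge, and whether noise could do the same.

Existing optimization theory does not settle these questions. For kernel losses, the strongest global result we know concerns the continuum Coulomb flow between bounded densities on a torus (Chizat et al., 2026). That kernel is tied to the ambient dimension, and manifold data have no ambient density. Appendix A discusses further work.

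Our contributions are as follows.

- We prove that a Gamma distribution of squared scales removes all bad local minima for manifold data in high dimension (Theorem 1). The shape of this distribution and the number of particles do not depend on $d$.
- We deduce that minibatch training of Scale-GAN converges globally in polynomial time (Theorem 2). No overlap of supports, connectedness, or lower bound on the density is needed.
- We prove an exponential lower bound for noise injection with the same discriminator (Theorem 3).

## 2 A Brief Survey of Scale-GAN

Let $\nu$ be the data distribution and $\mu$ the generated distribution. Scale-GAN draws a scale $s\sim\pi$, applies it to real and generated samples, and reveals it to the discriminator:

$$
\min_\mu\max_D\ \mathbb E_{s\sim\pi}\Big[\mathbb E_\nu\log D(sy,s)+\mathbb E_\mu\log(1-D(sx,s))-\lambda\mathbb V_\nu[D(sy,s)]\Big].
$$

Here $\lambda\ge0$ weights a variance penalty. Koike et al. show that, for an unrestricted optimal discriminator, the generator's gradient does not depend on $\pi$. We therefore study a discriminator of limited resolution, where scaling can have an effect.

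## 3 Data Scaling and Noise Injection

For an integer $k\ge0$ and $H\ge1$, let $\mathcal P_d(k,H)$ consist of the probability measures $\nu=p_0\,\mathrm{vol}$ with the following properties.

- $\mathrm{vol}$ is the volume measure of a compact $k$-dimensional $C^2$ submanifold $M$ without boundary, contained in the closed unit ball of $\mathbb R^d$.
- $M$ has reach at least $1/H$ and volume at most $H$.
- $p_0$ is $H$-Lipschitz and $0\le p_0\le H$.

The generator has a uniform latent variable on $\{1,\dots,N\}$. Its parameters are its outputs $x_1,\dots,x_N\in\mathbb R^d$, called particles, so $\mu=\frac1N\sum_i\delta_{x_i}$.

The discriminator is $D=1/(1+e^{-F})$. The logit $F$ belongs to the reproducing kernel Hilbert space $\mathcal H$ of $g_b(y,y')=\exp(-|y-y'|^2/b^2)$, with a fixed bandwidth $b>0$.

### 3.1 Data Scaling

Each scale has its own logit $F_s$, which maximizes

$$
\mathbb E_\nu\log D(sy)+\mathbb E_\mu\log(1-D(sx))-\lambda\mathbb V_\nu[D(sy)]-\tfrac\Gamma2\|F\|_{\mathcal H}^2. \tag{1}
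$$

Since $|F(y)|\le\|F\|_{\mathcal H}$, the gradient of the first three terms is bounded and Lipschitz, with constants depending only on $\lambda$. We always take the weight decay $\Gamma$ above a constant $\Gamma_0(\lambda)\ge1$. Then (1) is $\Gamma/2$-strongly concave and $\|F_s\|_{\mathcal H}\le1$. Expanding the optimality condition at $F=0$ gives

$$
F_s=\frac1{2\Gamma}\int g_b(sy,\cdot)\,d(\nu-\mu)(y)+O(\Gamma^{-2})\quad\text{in }\mathcal H. \tag{2}
$$

### 3.2 Scaling Strategy

Fix a resolution $h>0$ and an exponent $P>2$. Draw $s$ so that $(sh/b)^2$ has the Gamma distribution with shape $(P-2)/2$ and rate $1$. Define

$$
w(x,y)=h^2+|x-y|^2,\qquad K=\frac{w^{-(P-2)/2}}{P-2}.
$$

The Laplace transform of the Gamma distribution gives

$$
\mathbb E_s\,g_b(sx,sy)=(P-2)h^{P-2}K(x,y). \tag{3}
$$

The averaged kernel resolves details of size $h$, yet decays only polynomially with distance.

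### 3.3 Noise Injection

We compare scaling with a broad class of methods. A *noise-injection learner with budget $Q$* makes at most $Q$ adaptive, possibly random, queries. A query consists of at most $Q$ particles and an arbitrary noise distribution $\mathcal N$ on $\mathbb R^d$.

Let $D$ maximize (1) with $s=1$ for the noisy distributions $\nu*\mathcal N$ and $\mu*\mathcal N$. The learner receives the normalized generator gradients

$$
b\,\mathbb E_{\xi\sim\mathcal N}\big[\nabla\log(1-D)(x_i+\xi)\big],
$$

each with an error of at most $1/Q$. It finally outputs at most $Q$ particles. This covers every optimizer, every noise schedule, and a separate discriminator for each noise level.

The learner *has accuracy $\varepsilon$* if its output satisfies $W_1(\mu,\nu)\le\varepsilon$ with probability at least $2/3$, for every $\nu\in\mathcal P_d(1,7)$ and all admissible errors. Here $W_1$ is the Wasserstein distance.

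## 4 Proposed Framework

Put $\gamma=h^{1/(192P)}$ and define the potential

$$
\Phi(x)=\int K(x,y)\,d(\mu-\nu)(y)+\frac\gamma2|x|^2 .
$$

We call a finitely supported probability measure $\mu$ *stable* if, at every point of its support,

$$
|\nabla\Phi|\le h\quad\text{and}\quad\nabla^2\Phi\succeq-hI .
$$

### 4.1 Learning Algorithm

Repeat the following steps $T$ times.

1. Draw $B$ data points and $B$ scales $s_1,\dots,s_B$ independently.
2. For each $s_l$, obtain $D_l$ by maximizing (1), with $\nu$ replaced by the minibatch.
3. With independent standard Gaussian vectors $\xi_i$, set

$$
v_i=\frac{4\Gamma}{(P-2)h^{P-2}}\cdot\frac1B\sum_{l}\nabla_{x_i}\log(1-D_l(s_lx_i)),\qquad
x_i\leftarrow x_i-\alpha(v_i+\gamma x_i)+\varsigma\xi_i .
$$

The output is a uniformly chosen iterate. The perturbation $\varsigma\xi_i$ acts on the generator's parameters and serves only to leave saddle points. No noise is added to the discriminator's input. In Step 2, one gradient step of size $1/\Gamma$ from $F=0$ would suffice, since it also satisfies (2).

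### 4.2 Theoretical Analysis

#### 4.2.1 Absence of Bad Local Minima

**Theorem 1.** *There is $P_0=P_0(k,H)$ with the following property. For every $P\ge P_0$ there are $h_0,C>0$, depending only on $k,H,P$, such that whenever $h\le h_0$, $d\ge h^{-P-1}$ and $\nu\in\mathcal P_d(k,H)$, every stable $\mu$ satisfies*

$$
W_1(\mu,\nu)\le Ch^{1/(192P)} .
$$

The proof is in Appendix B.1. Near $M$, stability forces the particles onto the manifold with density at most $p_0$, because any excess can leave through a normal direction. The remaining particles therefore see a nonnegative residual of the data. From any point, this residual occupies only a few directions. Stability forces the remaining particles to occupy the same few directions as seen from each other. A counting argument shows that this is impossible unless their mass is small.

#### 4.2.2 Global Convergence

**Theorem 2.** *For every $k,H,\lambda$ there is $C$ such that the following holds. Let $0<\varepsilon<1/2$, $d\ge\varepsilon^{-C}$ and $b>0$. The hyperparameters can be chosen with*

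$$
N\le\varepsilon^{-C},\qquad T,\ B,\ \Gamma,\ 1/\alpha,\ 1/\varsigma\le d^{C},
$$

*so that, for every $\nu\in\mathcal P_d(k,H)$ and every initialization with $\max_i|x_i|\le d$, the output satisfies $W_1(\mu,\nu)\le\varepsilon$ with probability at least $1-\varepsilon$. This remains true if arbitrary errors of size $d^{-C}$ are added to the $v_i$.*

The proof is in Appendix B.2.

**Remark.** If $d<\varepsilon^{-C}$, append zero coordinates to the data and discard them from the output. This preserves $k$ and $H$ and cannot increase the error. The cost is thus polynomial in $d$ and $1/\varepsilon$ in every dimension.

#### 4.2.3 Lower Bound for Noise Injection

**Theorem 3.** *There is $c=c(\lambda)>0$ such that every noise-injection learner with accuracy $\varepsilon<1/4$ satisfies both*

$$
Q\ge c\exp\big(c\min\{d,b^{-2}\}\big)\quad\text{and}\quad Q\ge c\exp\big(c\,\varepsilon^{-1/2}\min\{b,1\}\big).
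$$

*In particular, if $d\ge1/\varepsilon$, then $Q\ge c\exp(c\,\varepsilon^{-1/3})$ for every bandwidth.*

The proof is in Appendix B.3. A narrow discriminator cannot lead the generator to the data, and a wide one cannot resolve the density. Noise repairs neither defect. For $b\le d^{-1/2}$, constant accuracy costs $e^{\Omega(d)}$ with noise and $d^{O(1)}$ with scaling.

## 5 Conclusions

For manifold data, random scaling gives global convergence in polynomial time, and noise injection cannot replace it. This explains, in a tractable model, the main experimental finding of Koike et al.

The result has limits. The generator is a particle system. The discriminator has strong weight decay, so the loss is a maximum mean discrepancy to leading order, and the variance penalty is permitted but not used. The polynomial's degree is large and depends on $H$ as well as $k$. The lower bound concerns learners that see the data through inexact generator gradients.

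## A Related Works

### A.1 Statistics and Optimization of GANs

Minimax rates are known for exact solutions of adversarial problems (Puchkin et al., 2024; Stéphanovitch et al., 2024), in the latter work also on manifolds. These results do not address training.

Unterthiner et al. (2018) used the harmonicity of the Coulomb kernel to exclude local minima. Boufadène and Vialard (2025) and Chizat et al. (2026) proved global convergence of the corresponding continuum flow. The latter also give local rates for smoother kernels. Rosenzweig et al. (2026) study flows for energy kernels.

For smooth kernels, Arbel et al. (2019) obtain convergence under conditions along the trajectory. Kang et al. (2026) adapt the bandwidth under a gradient-dominance assumption. Alon et al. (2021) analyze the landscape for parametric families, and Logarajah et al. (2026) for overparameterized weighted particles. To our knowledge, no earlier result gives a global guarantee for a smooth kernel loss and general manifold data with polynomial dependence on $d$.

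### A.2 Origins of the Techniques

The kernel (3) is the rational quadratic kernel, which Bińkowski et al. (2018) recommended for its heavy tails. Taking traces of the Hessian is Earnshaw's argument. Exploiting spare dimensions recalls Burer and Monteiro (2005). The cancellation in Lemma B.1 reflects the extension equation of Caffarelli and Silvestre (2007). The nearest-point bound in Lemma B.3 is Ugaheri's classical maximum principle. The last step of Theorem 1 is modeled on Lieb (1984). Perturbed descent follows Ge et al. (2015), and Theorem 3 is a statistical-query argument (Kearns, 1998).

## B Supplementary of Proposed Framework

### B.1 Proof of Theorem 1

Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $k,H,P$, and $h$ is sufficiently small. For a nonnegative measure $\theta$, write $|\theta|$ for its mass. Set

$$
a=w^{-P/2},\qquad U^\theta(x)=\int a(x,y)\,d\theta(y),\qquad \rho(x)=\operatorname{dist}(x,M),
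$$

$$
L=\log(1/h),\qquad R=h^{-1/(8P)},\qquad \kappa=R^{-1/4}=\gamma^6 .
$$

#### Geometry of the data

Let $T_y$ be the tangent space at $y$. We use the following standard consequences of the reach and volume bounds (Federer, 1959; Niyogi et al., 2008). None involves $d$.

- **(G1)** For $y,y'\in M$, $\operatorname{dist}(y'-y,T_y)\le H|y-y'|^2/2$. The projections onto $T_y$ and $T_{y'}$ differ by $O(|y-y'|)$ in operator norm.
- **(G2)** On the tube $\mathcal T=\{\rho\le1/(2H)\}$, the nearest-point map $\Pi$ is $2$-Lipschitz, and $Z(x)=x-\Pi(x)$ is normal to $T_{\Pi(x)}$.
- **(G3)** For $y\in M$ and $r>0$, $\mathrm{vol}(B(y,r))=\omega_kr^k(1+O(r))$, where $\omega_k$ is the volume of the unit $k$-ball. This volume is $\lesssim r^k$, and it is $\gtrsim r^k$ for $r\le2$.

By (G3), an $r$-separated set $\{y_i\}\subset M$ with $r\le2$ has $\lesssim(t/r)^k$ points in any ball of radius $t\ge r$. Summing over dyadic shells gives, for $q\in\{P-1,P\}$,

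$$
U^\nu(x)\lesssim(h+\rho(x))^{k-P},\qquad \sum_i r^k(r+|x-y_i|)^{-q}\lesssim(r+\rho(x))^{k-q}. \tag{B.1}
$$

For any $x$, choose a nearest point $y_0\in M$ and let $W_0(x)=T_{y_0}+\mathbb R(x-y_0)$. Since $|y-y_0|\le2|x-y|$, (G1) gives

$$
\operatorname{dist}(x-y,W_0(x))\le2H|x-y|^2\qquad(y\in M). \tag{B.2}
$$

Enlarge $W_0(x)$ to $W(x)$ by adjoining the vectors $y_j-y_0$, where $\{y_j\}$ is a $10^{-6}/(2H)$-net of $M$. Use (B.2) when $|x-y|\le10^{-3}/(2H)$, and the net otherwise. This gives

$$
\operatorname{dist}(x-y,W(x))\le10^{-3}|x-y|\qquad(y\in M). \tag{B.3}
$$

We have $\dim W(x)\le m$ for some $m=m(k,H)\ge k+1$. We take $P_0=4m+12$.

#### Consequences of stability

We have $\nabla_xK=-(x-y)a$ and $\nabla_x^2K=-aI+P(x-y)(x-y)^\top a/w$. Write $u_W$ for the projection of $u$ onto a subspace $W$. At every particle $x$, and for every $W$,

$$
\Big|\int(x-y)a\,d(\nu-\mu)(y)+\gamma x\Big|\le h, \tag{B.4}
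$$

$$
(\dim W)(U^\nu-U^\mu+\gamma+h)+P\int|(x-y)_W|^2\frac aw\,d(\mu-\nu)(y)\ge0 . \tag{B.5}
$$

Take $W=\mathbb R^d$. The integral is at most $h^{-P}$ and $d\ge h^{-P-1}$, so

$$
U^\mu(x)\le U^\nu(x)+\gamma+Ch . \tag{B.6}
$$

This is our only use of large $d$. We will repeatedly use the bound

$$
\theta(A)\le(h^2+\operatorname{diam}(A)^2)^{P/2}\,U^\theta(x)\qquad(x\in A). \tag{B.7}
$$

Consider a layer $\{r/2<\rho\le r\}$ with $h\le r\le2$, or the layer $\{\rho\le h\}$ with $r=h$. By (B.1), (B.6) and (B.7), any part of it with diameter $O(r)$ has $\mu$-mass $O(r^k)$. Summing over $O(L)$ dyadic layers gives $\mu(B(x,t))\lesssim Lt^k$ for $t\ge h+\rho(x)$; for $t\ge1/2$ this is trivial. Use this bound at distances above $h+\rho(x)$, and (B.6) below. For particles with $\rho\le1$ we obtain

$$
\int|x-y|^ja\,d(\mu+\nu)(y)\lesssim L(h+\rho(x))^{k+j-P},\qquad j=0,1,2. \tag{B.8}
$$

#### Particles near the manifold

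**Lemma B.1.** *The set $S=\{h/R\le\rho\le Rh\}$ satisfies $\mu(S)\le1/R$.*

*Proof.* Let $\mu_{\mathcal T}$ be the restriction of $\mu$ to the tube, and put

$$
\Xi=Lh^{k+3-P},\qquad \Delta=U^\nu-U^{\mu_{\mathcal T}},\qquad \widetilde\Delta=\int\frac aw\,d(\nu-\mu_{\mathcal T}).
$$

By (B.6), $\Delta\ge-C$ at the particles. For $x,x'\in\mathcal T$, put $t=|x-x'|$ and let primes denote values at $x'$. From $x-x'=(\Pi-\Pi')+(Z-Z')$, (G1), (G2) and $\rho'\le\rho+t$,

$$
\begin{aligned}
Z\cdot(x-x')&=\rho^2-Z\cdot Z'+O(\rho t^2),\\
t^2&=|\Pi-\Pi'|^2+|Z-Z'|^2+O((\rho+\rho')t^2),\\
|(x-x')_{T_\Pi}|^2&=t^2-|Z-Z'|^2+O((\rho+t)t^2).
\end{aligned}\tag{B.9}
$$

Call a function of $x$ *negligible* if its $L^1(\mu_{\mathcal T})$ norm is $O(\Xi)$. Three kinds of terms below are negligible.

- Terms involving $\gamma$ or the tolerance $h$, since they are bounded.
- Contributions of particles outside $\mathcal T$. Indeed $ta\le a+1$, the kernel $a$ is symmetric, and $U^\mu\lesssim1$ at those particles.
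- Remainders from (B.9). They are bounded by $C\int(\rho t^2+\rho^2t+\rho^3)a\,d(\mu+\nu)$, which is $O(\Xi)$ by (B.8).

All double integrals in this proof are against $\mu_{\mathcal T}\otimes\mu_{\mathcal T}$.

*Step 1: the first-order condition.* Take the inner product of the vector in (B.4) with $Z$, and integrate:

$$
\int\rho^2\Delta\,d\mu_{\mathcal T}+\iint a\,Z\cdot Z'=O(\Xi).
$$

Put $A=h^2+|\Pi-\Pi'|^2+\rho^2+\rho'^2$ and $\tilde a=(A-2Z\cdot Z')^{-P/2}$. By (G2), $A-2Z\cdot Z'\asymp w$. Hence (B.9) gives $|a-\tilde a|\lesssim(\rho+\rho')a$. Replacing $a$ by $\tilde a$ therefore costs at most $C\int\rho^3U^\mu d\mu_{\mathcal T}\lesssim\Xi$.

The binomial series gives

$$
\tilde a\,Z\cdot Z'=\sum_{n\ge0}c_n(Z\cdot Z')^{n+1}A^{-P/2-n},\qquad c_n>0,\quad c_1=P .
$$

Each negative power of $A$ is a mixture of the positive semidefinite kernels $e^{-uA}$. By the Schur product theorem, every term has a nonnegative double integral. Keeping the term $n=1$ and using $\Delta\ge-C$, we get

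$$
\int\rho^2|\Delta|\,d\mu_{\mathcal T}+\iint(Z\cdot Z')^2A^{-P/2-1}\lesssim\Xi . \tag{B.10}
$$

*Step 2: two second-order conditions.* Apply (B.5) with $W=\mathbb RZ$ and multiply by $\rho^2$. Apply it also with $W=T_\Pi$ and multiply by $\zeta=\rho^4/(h^2+\rho^2)\le\rho^2$. Up to negligible terms, this gives

$$
\rho^2\Delta-P\rho^4\widetilde\Delta+P\int\big[(Z\cdot Z')^2-2\rho^2Z\cdot Z'\big]\frac aw\,d\mu_{\mathcal T}\ge0,
$$

$$
(k-P)\zeta\Delta+P\rho^4\widetilde\Delta-P\zeta\int\big[\rho'^2-2Z\cdot Z'\big]\frac aw\,d\mu_{\mathcal T}\ge0 .
$$

Adding these cancels $\widetilde\Delta$. Integrate over $x\in S$ and use (B.10):

$$
\iint_{x\in S}\zeta\rho'^2\frac aw\lesssim\Xi+\iint_{x\in S}|Z\cdot Z'|\,\rho(\rho+\rho')\frac aw . \tag{B.11}
$$

*Step 3: comparison.* For $x\in S$ we have $A\lesssim R^2w$. Thus

$$
\iint_{x\in S}(Z\cdot Z')^2\frac aw\lesssim R^{P+2}\Xi,\qquad \iint_{x\in S}\rho^2(\rho+\rho')^2\frac aw\lesssim R^2h^{k+2-P}.
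$$

By Cauchy–Schwarz, the right side of (B.11) is $\lesssim LR^{P/2+2}h^{k+5/2-P}$.

Partition $S$ into $O(h^{-k})$ cells of diameter at most $4Rh$. When $x$ and $x'$ share a cell, $\zeta\rho'^2a/w\gtrsim R^{-P-8}h^{2-P}$. So the left side of (B.11) is $\gtrsim R^{-P-8}h^{k+2-P}\mu(S)^2$. Therefore

$$
\mu(S)^2\lesssim LR^{3P/2+10}h^{1/2}\le Lh^{1/8}R^{-2}. \qquad\blacksquare
$$

Let $\mu_0$ be the restriction of $\mu$ to $\{\rho<h/R\}$, and let $\mu_1=\mu-\mu_0$. Put $\ell=\sqrt R\,h$, and let $\{y_i\}$ be a maximal $\ell$-separated subset of $M$.

**Lemma B.2.** *There is a nonnegative measure $\sigma$ on $M$, with $|\mu_1|\le|\sigma|\le1$, such that every Lipschitz function $G$ satisfies*

$$
\Big|\int G\,d(\nu-\mu_0-\sigma)\Big|\lesssim\kappa\sum_i\ell^k\sup_{B(y_i,3\ell)}\big(|G|+Rh|\nabla G|\big).
$$

*Proof.* Normalize the functions $[1-|y-y_i|/(2\ell)]_+$ to obtain $\psi_i\ge0$ with $\sum_i\psi_i^2=1$ on $M$ and Lipschitz constants $O(1/\ell)$. Extend them to $\mathcal T$ through $\Pi$. Put

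$$
m_i=\int\psi_i^2d\mu_0,\qquad n_i=\int\psi_i^2d\nu,\qquad u_i=\int\psi_i^2d\mathrm{vol}\asymp\ell^k .
$$

The bound for the layer $\{\rho\le h\}$ gives $\mu_0(\operatorname{supp}\psi_i)\lesssim\ell^k$. Hence $\beta_i=m_i/u_i\lesssim1$.

By (G3) and $|\nabla\log a|\lesssim1/h$, there is $c_*>0$ such that $\hat a=a/(c_*h^{k-P})$ satisfies

$$
\int\hat a(x,y)\,d\mathrm{vol}=1+O(1/R),\qquad \int\hat a(x,y)|y-\Pi(x)|\,d\mathrm{vol}\lesssim h
$$

whenever $\rho(x)<h/R$. At such points, $\int\hat a\,\psi_i\,d\mathrm{vol}=\psi_i(x)+O(R^{-1/2})$. At particles of $\mu_0$ in the support of $\psi_i$, (B.6) gives $\int\hat a\,d\mu_0\le p_0(y_i)+O(R^{-1/2})$.

The kernel $\hat a$ is positive semidefinite. Apply this to the signed measure $\psi_i(\mu_0-\beta_i\mathrm{vol})$, and use $2\psi_i\psi_i'\le\psi_i^2+\psi_i'^2$ in the $\mu_0\otimes\mu_0$ term:

$$
0\le p_0(y_i)m_i-2\beta_im_i+\beta_i^2u_i+O(R^{-1/2}\ell^k).
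$$

Thus $\beta_i(\beta_i-p_0(y_i))\lesssim\kappa^2$. It follows that $\beta_i\le p_0(y_i)+C\kappa$, and so $m_i\le n_i+C\kappa\ell^k$.

Set $\sigma=\sum_i[n_i-m_i]_+\delta_{y_i}$, which has the stated mass. Replace $G$ by $G(y_i)$ on the support of $\psi_i$. Since $\ell\le\kappa Rh$, the estimate follows. $\blacksquare$

#### Particles away from the manifold

From now on, write

$$
U=U^{\mu_1},\qquad V=U^\sigma,\qquad e(x)=\kappa\rho(x)^{k-P}+h,\qquad \chi_W(x,y)=\frac{h^2+\operatorname{dist}(x-y,W)^2}{w(x,y)} .
$$

Let $x$ be a particle with $\rho\ge Rh/8$. Apply Lemma B.2 and (B.1) to $a$, to $\chi_Wa$, and to the component of $(x-y)a$ along any unit vector. Then (B.4) and (B.6) become

$$
\Big|\int(x-y)a\,d(\sigma-\mu_1)+\gamma x\Big|\lesssim(1+|x|)e,\qquad U\le V+\gamma+Ce . \tag{B.12}
$$

Since $|(x-y)_W|^2/w=1-\chi_W$, condition (B.5) with $\dim W\le m$ becomes

$$
(P-\dim W)(V-U)+P\int\chi_Wa\,d\mu_1\le P\int\chi_Wa\,d\sigma+C(\gamma+e).
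$$

Combining this with (B.12) and $m\le P/2$ gives

$$
\tfrac12|V-U|+\int\chi_Wa\,d\mu_1\le\int\chi_Wa\,d\sigma+C(\gamma+e). \tag{B.13}
$$

Choose a dyadic number $r_1\in[\kappa^{1/P},2\kappa^{1/P})$. Split $\mu_1=\mu_{\rm in}+\mu_{\rm out}$ according to whether $\rho\le r_1$ or $\rho>r_1$. Put $\bar e=e+U^{\mu_{\rm in}}$.

**Lemma B.3.** *We have $|\mu_{\rm in}|+\int\bar e\,d\mu_{\rm out}\lesssim\gamma^2$.*

*Proof.* Put $\eta=L^{-3}$ and $\Lambda=\eta^{-P}$. For a particle $x$ with $Rh/2<\rho\le1$, define

$$
\mathcal O(x)=\{x':|x-x'|\le8\rho,\ \rho'\ge\rho/4\},\qquad J(x)=\int(\rho+|x-x'|)^{-P}d\mu_1(x').
$$

*Step 1: a local estimate.* We claim that

$$
V(x)\lesssim J(x)+\Lambda(1+e),\qquad \mu_1(\mathcal O(x))\lesssim\rho^P\big[\eta LJ(x)+\Lambda(1+e)\big]. \tag{B.14}
$$

If $V(x)\le\Lambda(1+e)$, this follows from (B.12) and (B.7). Suppose instead that $V(x)>\Lambda(1+e)$, and take $W=W_0(x)$. By (B.2) and Hölder's inequality,

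$$
\int\chi_Wa\,d\sigma\lesssim R^{-2}V+\int a^{1-2/P}d\sigma\le(R^{-2}+V^{-2/P})V\lesssim\eta^2V .
$$

Hence (B.13) gives $V\le2U$ and $\int\chi_Wa\,d\mu_1\lesssim\eta^2V$. In particular, points with $\chi_W>\eta$ contribute $O(\eta V)$ to $U(x)$.

For a particle $x'\in\mathcal O(x)$ and $y\in M$, we have $|x-y|\le33|x'-y|$. So (B.12) gives $U(x')\lesssim V(x)$.

Now consider the points of $\mathcal O(x)$ with $\chi_W\le\eta$ and $t<\sqrt w\le2t$. If there are any, then $h\le2\sqrt\eta\,t$, and they lie within $2\sqrt\eta\,t$ of a $(k+1)$-dimensional disc of radius $2t$. They are covered by $O(\eta^{-(k+1)/2})$ sets of diameter $O(\sqrt\eta\,t)$. By (B.7), their contribution to $U(x)$ is $\lesssim\eta^{(P-k-1)/2}V\le\eta V$. There are $O(L)$ dyadic values of $t$, so

$$
\int_{\mathcal O(x)}a\,d\mu_1\lesssim\eta LV(x).
$$

Since $V\le2U$ and $\eta L\to0$, the complement of $\mathcal O(x)$ contributes at least $V/4$ to $U(x)$. On that complement $|x-x'|\ge3\rho/4$. Thus $V\lesssim J$, and (B.14) follows.

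*Step 2: summation over layers.* For dyadic $r\in[Rh,1]$, put

$$
f(r)=\mu_1\{r/2<\rho\le r\},\qquad I(r)=\int\Big(\frac r{r+\rho'}\Big)^{P-k}d\mu_1(x').
$$

Using a maximal $r$-separated subset of $M$, cover the layer by $O(r^{-k})$ cells of diameter at most $4r$. Each cell lies in $\mathcal O(x)$ for any particle $x$ that it contains. Summing (B.14) over the cells and using (B.1),

$$
f(r)\lesssim\eta L\,I(r)+\Lambda(r^{P-k}+\kappa).
$$

Let $f_*=\max_rf(r)/(r^{P-k}+\kappa)$. The part of $\mu_1$ below these layers has mass at most $\kappa$, by Lemma B.1. The part with $\rho>1$ contributes at most $r^{P-k}$ to $I(r)$. Each layer contributes $O(f_*(r^{P-k}+\kappa))$. Hence

$$
I(r)\lesssim(1+Lf_*)(r^{P-k}+\kappa).
$$

It follows that $f_*\lesssim\eta L^2f_*+\Lambda$. Since $\eta L^2\to0$, we get $f_*\lesssim\Lambda$.

*Step 3: conclusion.* The layer bounds give

$$
|\mu_{\rm in}|\lesssim\Lambda Lr_1^{P-k},\qquad \int e\,d\mu_{\rm out}\lesssim\Lambda L\kappa .
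$$

In layer $r$ we have $J\lesssim r^{-P}I(r)$. By (B.12) and (B.14), $U\lesssim\Lambda Lr_1^{-k}$ on the support of $\mu_{\rm out}$. When $\rho>1$, this holds because $V\le1$.

If $x_*$ is a point of that support nearest to an arbitrary point $x$, then $U^{\mu_{\rm out}}(x)\le2^PU^{\mu_{\rm out}}(x_*)$. Therefore

$$
\int U^{\mu_{\rm in}}d\mu_{\rm out}=\int U^{\mu_{\rm out}}d\mu_{\rm in}\lesssim\Lambda^2L^2r_1^{P-2k}.
$$

Finally, $r_1^{P-2k}\lesssim\kappa^{1/2}=\gamma^3$, and $\Lambda$ is a power of $L$. $\blacksquare$

Put $\mathfrak m=|\mu_{\rm out}|$ and $\mathcal E=\int U^{\mu_{\rm out}}d\mu_{\rm out}$.

**Lemma B.4.** *We have $\mathcal E+\int V\,d\mu_{\rm out}\lesssim\gamma\mathfrak m+\gamma^2$.*

*Proof.* For a particle $x$ of $\mu_{\rm out}$, write $\chi(x,\cdot)=\chi_{W(x)}(x,\cdot)$. By (B.3), $\chi(x,y)\le10^{-5}$ on $M$. So (B.13) gives $V\le2U+C(\gamma+e)$, and it suffices to bound $\mathcal E$. Integrating (B.13) and using Lemma B.3,

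$$
\iint\chi a\,d\mu_{\rm out}d\mu_{\rm out}\le2\cdot10^{-5}\mathcal E+C(\gamma\mathfrak m+\gamma^2).
$$

Call a pair $(x,x')$ *aligned* if both $\chi(x,x')$ and $\chi(x',x)$ are at most $10^{-4}$. By Markov's inequality, the other pairs contribute at most $0.4\,\mathcal E+C(\gamma\mathfrak m+\gamma^2)$ to $\mathcal E$.

Fix a dyadic $t$ and consider aligned pairs with $t<\sqrt w\le2t$. For such a pair, $h\le t/50$, and $x'$ lies within $t/50$ of a disc of radius $2t$ in $x+W(x)$. For fixed $x$, these points $x'$ are covered by $201^m$ sets of diameter at most $t/8$.

Define $n_t(x)=\mu_{\rm out}\{x'':w(x,x'')\le t^2/16\}$. A covering set that contains a point $x'$ with $n_t(x')\le n_t(x)$ has mass at most $n_t(x)$. Alignment is symmetric, so the aligned pairs in this shell have total mass at most $2\cdot201^m\int n_t\,d\mu_{\rm out}$.

Summing over $t$, the aligned pairs contribute at most

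$$
2\cdot201^m\iint\sum_{t\ge4\sqrt w}t^{-P}\,d\mu_{\rm out}d\mu_{\rm out}\le4\cdot201^m\,4^{-P}\,\mathcal E\le\mathcal E/4,
$$

because $P\ge4m+12$. Since $0.4+0.25<1$, the lemma follows. $\blacksquare$

#### Completion of the proof

It remains to exclude mass at large distances. At a particle of $\mu_{\rm out}$, both inequalities in (B.12) hold with $\mu_1$ and $e$ replaced by $\mu_{\rm out}$ and $\bar e$. Take the inner product of the vector in the first with $2x$, and add $|x|^2$ times the second:

$$
\gamma|x|^2+\int(|x|^2-2x\cdot y)a\,d\sigma(y)\le\int(|x-x'|^2-|x'|^2)a\,d\mu_{\rm out}(x')+C(1+|x|^2)\bar e . \tag{B.15}
$$

Integrate against $\mu_{\rm out}$. Call a point *far* if its norm is at least $P$, and *near* otherwise.

For far $x$, the integral on the left is at least $\frac1{10}\mathfrak m|x|^{2-P}$. This uses $|\sigma|\ge\mathfrak m$, $P\ge16$ and $a\ge(|x|+2)^{-P}$. For far $x'$, maximizing over $|x-x'|$ gives

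$$
(|x-x'|^2-|x'|^2)a\le\frac{|x'|^{2-P}}{P-2}.
$$

Thus the far terms on the left dominate those on the right.

At near points, $\mathfrak m\le|\sigma|\lesssim V$. Also $|x-x'|^2a\le a+1$. So the near terms cost at most $C(\mathcal E+\int V\,d\mu_{\rm out})$.

For $|x|\ge4$ we have $|x|^2(\bar e-h)\lesssim\kappa+|\mu_{\rm in}|$. By Lemma B.3, the last term of (B.15) therefore integrates to $O(\gamma^2+h\int|x|^2d\mu_{\rm out})$. Since $h/\gamma\to0$, Lemma B.4 now gives

$$
\int|x|^2d\mu_{\rm out}\lesssim\mathfrak m+\gamma .
$$

If $\mathfrak m\ge\gamma$, half of $\mu_{\rm out}$ lies in a ball of constant radius. Then $\mathfrak m^2\lesssim\mathcal E\lesssim\gamma\mathfrak m$. So $\mathfrak m\lesssim\gamma$ in every case, and

$$
\int(1+|x|^2)\,d\mu_1\lesssim\gamma .
$$

Lemma B.2 with $G=1$ gives $|\sigma|\lesssim\gamma$. Finally, write $\nu-\mu=(\nu-\mu_0-\sigma)+\sigma-\mu_1$. Against a $1$-Lipschitz function vanishing at the origin, each of the three terms is $O(\gamma)$. Hence $W_1(\mu,\nu)\lesssim\gamma$. $\blacksquare$

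### B.2 Proof of Theorem 2

Take $P=P_0$ and $h=(c\varepsilon)^{192P}$, with $c$ small enough that Theorem 1 gives error $\varepsilon$. Take $N=\lceil2h^{-P-1}\rceil$. We may assume $d\ge N$. For $X=(x_1,\dots,x_N)$, define

$$
E(X)=\frac N2\iint K\,d(\mu-\nu)\,d(\mu-\nu)+\frac\gamma2|X|^2\ge0 .
$$

Then

$$
\nabla_{x_i}E=\nabla\Phi(x_i),\qquad \nabla^2_{x_i}E=\nabla^2\Phi(x_i)+\frac{h^{-P}}NI .
$$

Put $\tau=h/2$. Call $X$ *good* if $|\nabla E|\le\tau$ and $\nabla^2E\succeq-\tau I$. A good $X$ defines a stable measure. It therefore suffices to show that the output is good with probability at least $1-\varepsilon$.

The gradient and Hessian of $E$ are $\beta$-Lipschitz, with $\beta=CNh^{-P-1}$. Set $\alpha=1/\beta$. The algorithm has the form

$$
X_{j+1}=X_j-\alpha(\nabla E(X_j)+z_j)+\varsigma\xi_j .
$$

We have $|\nabla F|\lesssim\|F\|_{\mathcal H}/b$ and $\mathbb E(s/b)^2\lesssim h^{-2}$. So (2) and (3) give, conditionally on the past,

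$$
\mathbb E|z_j|^2\lesssim Nh^{2-2P}(B^{-1}+\Gamma^{-2}). \tag{B.16}
$$

Let $r>0$ be small, and assume for now that $|z_j|\le r^2$ for all $j$. Put

$$
\varsigma=100\beta r^2/\tau,\qquad J=\lceil(2\beta/\tau)\log(1/r)\rceil,\qquad Y_j=X_{j+1}-X_j .
$$

*A bad iterate forces movement.* Suppose $X_j$ is not good. We claim that, with conditional probability at least $1/2$, one of the next $J$ iterates is at distance at least $r$ from $X_j$.

If $|\nabla E(X_j)|>\tau$, the drift has length at least $\alpha\tau/2\ge r$. The claim then follows from the symmetry of $\xi_j$.

Otherwise the Hessian has a unit eigenvector $v$ with eigenvalue $-\vartheta<-\tau$. Put $u_l=v\cdot(X_{j+l}-X_j)$ and $q=1+\alpha\vartheta\le2$. While the iterates stay within $r$ of $X_j$,

$$
u_{l+1}=qu_l-\alpha v\cdot\nabla E(X_j)+\varsigma v\cdot\xi_{j+l}+\epsilon_l,\qquad|\epsilon_l|\le2\alpha\beta r^2 .
$$

If they stay there for $J$ steps, then $q^{-J}u_J$ is the sum of a constant, a Gaussian with standard deviation at least $\varsigma/2$, and an error of at most $2\beta r^2/\tau=\varsigma/50$. Also $|q^{-J}u_J|\le r^2\le\varsigma/100$. The Gaussian must then lie in a fixed interval of length $0.06\,\varsigma$, which has probability less than $1/2$. This proves the claim.

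By Cauchy–Schwarz,

$$
\sum_{l<J}\mathbb E|Y_{j+l}|^2\ge\frac{r^2}{2J}\,\mathbb P(X_j\text{ is not good}).
$$

*Total movement is limited.* Smoothness gives

$$
E(X_{j+1})\le E(X_j)-\frac{|Y_j|^2}{4\alpha}+\frac{|\varsigma\xi_j-\alpha z_j|^2}{\alpha}.
$$

Sum over $j<T+J$, with $T\ge J$, and combine the last two displays:

$$
\frac1T\sum_{j<T}\mathbb P(X_j\text{ is not good})\lesssim\frac{J^2E(X_0)}{r^2T}+\frac{J^2Nd\beta^2r^2}{\tau^2}.
$$

The quantities $E(X_0)$, $N$, $\beta$, $1/\tau$ and $1/\varepsilon$ are polynomial in $d$. Choosing first $1/r$ and then $T$ polynomially large makes the left side at most $\varepsilon/2$.

Finally, take $B$ and $\Gamma$ polynomially large. By (B.16) and a union bound, $|z_j|\le r^2/2$ for all $j<T+J$ with probability at least $1-\varepsilon/2$. This leaves room for additional errors of total norm $r^2/2$. On this event the algorithm agrees with the process whose errors are truncated at $r^2$, to which the argument above applies. $\blacksquare$

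### B.3 Proof of Theorem 3

Constants here depend only on $\lambda$. For a query, put $\nu'=\nu*\mathcal N$ and $\mu'=\mu*\mathcal N$. Write (1) as $\mathcal A(F)+\mathcal B(F)-\frac\Gamma2\|F\|_{\mathcal H}^2$, where $\mathcal A$ contains the real-data terms and $\mathcal B$ the generated-data term.

**Finding the data.** Let $F_{\rm r}$ maximize the objective with $\mathcal B$ omitted, and let $F_{\rm g}$ maximize it with $\mathcal A$ omitted. By their optimality conditions, they are integrals of $g_b(y,\cdot)$ with bounded weights against $\nu'$ and $\mu'$, respectively.

Put $\iota=\iint g_b\,d\nu'd\mu'$. The gradient of the full objective at $F_{\rm r}+F_{\rm g}$ has norm

$$
\lesssim\int|F_{\rm g}|\,d\nu'+\int|F_{\rm r}|\,d\mu'\lesssim\iota .
$$

By strong concavity, the true maximizer is within $O(\iota)$ of $F_{\rm r}+F_{\rm g}$. Moreover, $b|\nabla g_b|\lesssim g_b^{1/2}$, and each particle has mass at least $1/Q$. So the answer computed from $F_{\rm g}$ alone has error $O(\sqrt{Q\iota})$. This answer does not depend on $\nu$.

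Let $\nu$ be uniform on a uniformly random great circle of the unit sphere, so that $\nu\in\mathcal P_d(1,7)$. Run the learner on the answers computed from $F_{\rm g}$. Its queries and output are then independent of $\nu$.

A ball of radius $1/2$ covers at most a fraction $e^{-3d/8}$ of the sphere. Conditioning on the particle and the two noise vectors therefore gives

$$
\mathbb E\,\iota\le\delta:=e^{-1/(4b^2)}+e^{-3d/8}.
$$

By Markov's inequality, all answers are admissible except with probability $O(Q^4\delta)$. Except with probability $O(Q\delta)$, half of $\nu$ is at distance more than $1/2$ from every output particle, and then $W_1\ge1/4$. Accuracy $\varepsilon<1/4$ thus requires $Q^4\delta\gtrsim1$. This is the first bound.

**Resolving the density.** On a unit circle $y(\theta)$, let $\nu_\pm\in\mathcal P_d(1,7)$ have densities $(1\pm n^{-1}\cos n\theta)/(2\pi)$. Testing against $n^{-1}\cos n\theta$ shows that $W_1(\nu_+,\nu_-)\gtrsim n^{-2}$. We may assume $\varepsilon$ is small. Choose an integer $n\asymp\varepsilon^{-1/2}$ for which this distance exceeds $2\varepsilon$.

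Every $F\in\mathcal H$ extends to an entire function with

$$
|F(z)|\le\|F\|_{\mathcal H}\exp(2|\operatorname{Im}z|^2/b^2).
$$

Let $F$ and $G$ lie in the unit ball of $\mathcal H$, and fix a shift $\xi$. On a strip $|\operatorname{Im}\theta|\le c\min\{b,1\}$, both $F(y(\theta)+\xi)$ and $G(y(\theta)+\xi)$ are bounded by $2$. The logistic function is holomorphic and bounded on the disc of radius $2$.

The derivative of $\mathcal A$ at $F$ in direction $G$ is built from the expectations of

$$
(1-D)G,\qquad D,\qquad D(1-D)G,\qquad D^2(1-D)G .
$$

Each is bounded and holomorphic on the strip. Its $n$th Fourier coefficient is therefore $O(e^{-cn\min\{b,1\}})$, uniformly in $\xi$. Hence the gradients of $\mathcal A$ under $\nu_+$ and $\nu_-$ differ by this amount. By strong concavity, so do the optimal logits and the answers to every query.

Unless the second bound holds, the exact answers for $\nu_+$ are also admissible for $\nu_-$. No output is within $\varepsilon$ of both distributions, so the learner cannot have accuracy $\varepsilon$.

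The last assertion follows from the first bound when $b\le\varepsilon^{1/6}$, and from the second otherwise. $\blacksquare$

## References

- Alon, I., Globerson, A., and Wiesel, A. (2021). On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452.
- Arbel, M., Korba, A., Salim, A., and Gretton, A. (2019). Maximum mean discrepancy gradient flow. *NeurIPS*.
- Arjovsky, M. and Bottou, L. (2017). Towards principled methods for training generative adversarial networks. *ICLR*.
- Bińkowski, M., Sutherland, D. J., Arbel, M., and Gretton, A. (2018). Demystifying MMD GANs. *ICLR*.
- Boufadène, S. and Vialard, F.-X. (2025). On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. *SIAM J. Math. Anal.*
- Burer, S. and Monteiro, R. (2005). Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 103.
- Caffarelli, L. and Silvestre, L. (2007). An extension problem related to the fractional Laplacian. *Comm. PDE*, 32.
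- Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- Federer, H. (1959). Curvature measures. *Trans. AMS*, 93.
- Ge, R., Huang, F., Jin, C., and Yuan, Y. (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- Goodfellow, I. et al. (2014). Generative adversarial nets. *NeurIPS*.
- Kang, S. S., Sharrock, L., Cheng, X., Briol, F.-X., and Chen, Z. (2026). A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45.
- Koike, Y., Nakagawa, T., Waida, H., and Kanamori, T. (2024). Scaling-based data augmentation for generative models and its theoretical extension. arXiv:2410.20780.
- Lieb, E. H. (1984). Bound on the maximum negative ionization of atoms and molecules. *Phys. Rev. A*, 29.
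- Logarajah, T. J., Knoblauch, J., and Sharrock, L. (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
- Niyogi, P., Smale, S., and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 39.
- Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E., and Naumov, A. (2024). Rates of convergence for density estimation with generative adversarial networks. *JMLR*, 25.
- Rosenzweig, M., Slepčev, D., and Wang, L. (2026). Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.
- Roth, K., Lucchi, A., Nowozin, S., and Hofmann, T. (2017). Stabilizing training of generative adversarial networks through regularization. *NeurIPS*.
- Stéphanovitch, A., Aamari, E., and Levrard, C. (2024). Wasserstein GANs are minimax optimal distribution estimators. *Ann. Statist.*; arXiv:2311.18613.
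- Unterthiner, T. et al. (2018). Coulomb GANs: provably optimal Nash equilibria via potential fields. *ICLR*.
- Wang, Z., Zheng, H., He, P., Chen, W., and Zhou, M. (2022). Diffusion-GAN: training GANs with diffusion. arXiv:2206.02262.
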